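# THE COST OF A FIXED EXPERIMENTAL DESIGN IN RESPONSE SURFACE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Response surface methods such as STRONG-X select an experimental design once, then translate and rescale it during the search. This paper determines what that practice costs. The objective has $p$ factors and a Lipschitz gradient, and runs carry independent noise of bounded variance. Design directions come from a catalog of $m$ vectors fixed before the objective, with $2p\le m\le p2^p$. Centers, radii and sample sizes may be adaptive and random. Contrasts within a design may be used freely, but response levels may be used only at a small multiple of $p\varepsilon^{-2}/\log p$ centers. For small $\varepsilon$ and $p$ at least of order $\varepsilon^{-4}\log p$, the best catalog and method need $\Theta(p^3\varepsilon^{-6}/\log(m/p))$ runs to find an $\varepsilon$-stationary point. For well-conditioned strongly convex objectives, with a small multiple of $p/\log p$ such centers, the answer is $\Theta(p^3\varepsilon^{-4}/\log(m/p))$ for all large $p$ and small $\varepsilon$. In these settings every fixed design of polynomial size loses a factor of at least order $p/\log p$. Redrawing the column signs of a Resolution III design at each iteration removes the loss.

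## 1 INTRODUCTION

In simulation optimization one tunes a system, such as an inventory policy or a staffing plan, whose performance can only be sampled. The problem is

$$\text{minimize } g(x)=E(G(x,\omega)),\qquad x\in\mathbb R^p, \tag{1}$$

where one simulation run returns one value of the response $G$. Response surface methodology (Box and Wilson 1951) places a design around the current solution, fits a local model, and moves. STRONG (Chang, Hong, and Wan 2013) automates this procedure with a trust region. STRONG-X (Chang and Wan 2009) extends it to general noise of bounded variance. Chang and Wan found that factorial and central composite designs outperformed randomly scattered points, most clearly on their larger and noisier problems. This leads to the question studied here. How efficient can a method built on a fixed design be when the number of factors is large?

Earlier work gives upper bounds for particular methods. Stochastic trust region methods (Chen, Menickelly, and Scheinberg 2018; Shashaani, Hashemi, and Pasupathy 2018) reach gradient norm $\varepsilon$ in roughly $\varepsilon^{-6}$ independent runs (Ha, Shashaani, and Pasupathy 2025). With random directions, Akhavan et al. (2024) obtain $O(p^2\varepsilon^{-6})$ runs. Under strong convexity they obtain $O(p^2\varepsilon^{-4})$, matching the lower bound of Shamir (2013). Common random numbers give a different and easier problem (Shashaani, Cartis, and Dzahini 2026).

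The evidence on fixed designs is mixed. The trade-off between bias and variance goes back to Box and Draper (1959), and Waite and Woods (2022) show that random designs can protect predictions against model error. Berahas et al. (2022) and Farzin et al. (2026) find advantages in deterministic gradient estimates. Lam, Li, and Zhang (2021) study the minimax efficiency of finite differences at a single point. Hikima and Takeda (2025) obtain better upper bounds for random directions than for coordinate directions. With exact function values, Peng, Tang, and Jia (2026) separate deterministic from randomized methods under a trace condition on the Hessian. Without that condition, coordinate differences are optimal for exact values in high dimension (Xia and Yuan 2026).

We show that noise changes this last conclusion, and that no better choice of a small design restores it. We prove matching upper and lower bounds for the whole optimization problem in terms of the number of available design directions. The lower bounds hold for every design and every way of placing it, subject to a limit on the number of centers whose response levels are used. Some such limit is necessary, and ours is sharp up to a factor $\log p$. The nonconvex lower bound also requires high dimension.

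Section 2 gives the assumptions, an algorithm, and the class of methods under study. Section 3 states the theorems, Section 4 proves them, and Section 5 discusses what remains open.

## 2 THE GROUPED FACTORIAL ALGORITHM

### 2.1 Problem Definition

Write $G(x,\omega)=g(x)+e_x$. Norms are Euclidean, and the initial solution is $0$.

**Assumption 1.** Each run draws a fresh, independent error $e_x$ with mean zero and variance at most $\sigma^2$, where $\sigma>0$. Its distribution is otherwise arbitrary and may depend on $x$.

**Assumption 2.** The gradient of $g$ is $L$-Lipschitz, and $g(0)-\inf g\le F$.

The next assumption is used only where stated.

**Assumption 3.** The function $g$ is $(L/3)$-strongly convex.

A method *solves* a class of objectives if its output $\hat x$ satisfies $P(\|\nabla g(\hat x)\|\le\varepsilon)\ge 3/4$ for every $g$ in the class and every noise satisfying Assumption 1. We use the following notation.

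- $m$: a bound on the number of design directions, with $2p\le m\le p2^p$.
- $b=\lfloor\log_2(m/p)\rfloor$, so that $1\le b\le p$.
- $T=LF/\varepsilon^2$: the order of the number of exact gradient steps needed.
- $\nu=\sigma L/\varepsilon^2$: the standardized noise level.
- $c,C$: positive absolute constants, whose values may change between occurrences.

### 2.2 The Algorithm

Divide the factors into $\lceil p/b\rceil$ groups of size at most $b$. For a group of size $d$, let $r$ be the smallest power of two exceeding $d$. Take $d$ nonconstant columns of the Sylvester–Hadamard matrix of order $r$. These columns are orthogonal and sum to zero, so they form a two-level design of resolution at least III.

Given tolerances $\beta_k>0$, set $x^0=0$ and

$$\Delta_k^2=\frac{\beta_k^2}{8L^2p},\qquad n_k=\left\lceil\frac{32p^2\sigma^2L^2}{b\,\beta_k^4}\right\rceil. \tag{2}$$

Iteration $k$ has three steps.

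1. In each group, multiply the columns by new independent random signs. Call the resulting rows $\xi_1,\dots,\xi_r$, extended by zeros outside the group.
2. Let $\bar G_i$ be the average of $n_k$ runs at $x^k+\Delta_k\xi_i$. Form the least squares slope $(r\Delta_k)^{-1}\sum_i\bar G_i\xi_i$. Add these vectors over the groups to obtain $\widehat{\nabla g}^{\,k}$.
3. Set $x^{k+1}=x^k-\widehat{\nabla g}^{\,k}/L$.

An iteration takes at most $2pn_k$ runs. At most $p2^b\le m$ different rows can ever occur. For $b=1$ the estimate is the central difference. For $b=p$ it comes from one Resolution III design with random column signs. This combines the random signs of Spall (1992) with Hadamard perturbations as in Bhatnagar et al. (2003).

### 2.3 Comparison with STRONG-X

Unlike STRONG-X, this algorithm needs bounds on $L$ and $\sigma$ and has no ratio test. The following class contains both.

**Definition 1.** Let $D\subset\mathbb R^p$ be a nonempty finite *catalog*, fixed before the objective. A *$(D,K)$-method* with budget $N$ makes at most $N$ runs and then reports a point.

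- Before each run it returns to an earlier *center* or opens a new one anywhere in $\mathbb R^p$. If that center is $x$, it chooses $u\in D$ and $h\in\mathbb R$ and observes a response at $x+hu$.
- A center is declared *blocked* or *unblocked* when it is opened. At most $K$ centers are unblocked.
- Adding a constant to all responses from one blocked center must leave every decision unchanged.

Subject to these rules, decisions are arbitrary measurable functions of earlier responses and a random seed.

A blocked center is an experiment with its own block effect. It supplies slopes, curvatures, variance estimates and lack-of-fit statistics, and the number of such centers is not limited. An unblocked center also supplies the response level, as a ratio test requires. Any point can be sampled by making it a center and taking $h=0$.

The grouped algorithm has $K=0$. For STRONG-X with fixed designs, $D$ consists of the rows of those designs, and $K$ bounds the number of current and trial solutions evaluated. Design points accumulated at several radii in the inner loop are allowed. A smallest Resolution III design has $O(p)$ rows. A central composite design with a smallest Resolution V core has $O(p^2)$ rows.

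## 3 THEORETIC PERFORMANCE

**Theorem 1.** Under Assumptions 1 and 2, the grouped algorithm has the following properties.

(a) If $\sum_k\beta_k^2<\infty$, then $\|\nabla g(x^k)\|\to0$ w.p.1.

(b) For $T\ge2$, with suitable tolerances and output rule, it solves the class of Assumption 2 in at most $CT(p+p^3\nu^2/b)$ runs.

(c) For $T\ge2$, with suitable tolerances and output rule, it solves the class of Assumptions 2 and 3 in at most $C(p\log T+p^3\nu^2/b)$ runs.

**Theorem 2.** Suppose that $T\ge C$ and $p\ge CT^2\log(p(1+\nu))$. Let $|D|\le m$ and $K\le cTp/\log p$. Every $(D,K)$-method that solves the class of Assumption 2 has

$$N\ \ge\ c\,\frac{Tp^3\nu^2}{b}\ =\ c\,\frac{p^3}{b}\cdot\frac{\sigma^2L^3F}{\varepsilon^6}.$$

**Theorem 3.** Suppose that $p\ge C$. Let $|D|\le m$ and $K\le cp/\log p$.

(a) If $T\ge C$, every $(D,K)$-method that solves the class of Assumptions 2 and 3 has $N\ge cp^3\nu^2/b$.

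(b) Fix an integer $\alpha\ge3$ and $M>0$. Restrict that class to infinitely differentiable functions whose $\alpha$th derivative in every unit direction is bounded by $M$. For all sufficiently small $\varepsilon$, depending on the other parameters, every $(D,K)$-method that solves the restricted class has

$$N\ \ge\ c_\alpha\,\frac{p^{2+1/(\alpha-1)}}{b}\,\sigma^2M^{2/(\alpha-1)}\varepsilon^{-2\alpha/(\alpha-1)},$$

where $c_\alpha>0$ depends only on $\alpha$.

Both lower bounds hold already for normal noise of constant variance. When $\nu\ge1$, Theorems 2 and 3(a) match Theorem 1 up to absolute constants, for every $m$. The efficiency of the best catalog is therefore proportional to $\log(m/p)$. Compared with the choice $b=p$, a catalog of size $O(p)$ loses a factor of at least order $p$. One of polynomial size loses at least order $p/\log p$.

Theorem 3(b) shows that higher-order models do not remove the loss. On that class, random directions need only $O(p^2\varepsilon^{-2\alpha/(\alpha-1)})$ runs (Akhavan et al. 2024).

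The limit on $K$ in Theorem 2 is nearly the best possible. Any catalog can imitate the algorithm with $b=p$ by treating each design point as an unblocked center, and this takes $O(Tp)$ centers.

The lower bounds rest on a form of aliasing. For every catalog we construct a smooth function that has nearly the gradient of $\|x\|^2$ at typical points of norm about one. Yet it varies by only $O(b/p)$ along every whole line in a catalog direction. No translation or rescaling of the design produces a large contrast.

## 4 PROOFS

Throughout, $\theta$ and $Z$ denote independent $N(0,I/p)$ vectors. We use four standard facts. For the probabilistic ones, see Boucheron, Lugosi, and Massart (2013).

- **(F1)** A nonnegative function $\varphi$ with $\ell$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2\ell\varphi$.
- **(F2)** $\operatorname{Var}\varphi(Z)\le E\|\nabla\varphi(Z)\|^2/p$. For $\xi$ uniform on $\{-1,1\}^d$, $\operatorname{Var}\varphi(\xi)\le\sum_jE(D_j\varphi)^2$. Here $D_j\varphi$ is half the difference between the values at $\xi_j=1$ and $\xi_j=-1$.
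- **(F3)** If $W$ is uniform on the unit sphere of a subspace of dimension at least $p/2$, then $Ee^{\langle W,y\rangle}\le e^{\|y\|^2/p}$. Hence $P(\langle W,y\rangle\ge t)\le e^{-pt^2/(4\|y\|^2)}$ for $t>0$. Also, $P(\chi_p^2\le p/2)\le e^{-p/16}$ and $P(\chi^2_p\ge2p)\le e^{-p/8}$.
- **(F4)** For probability measures $P,Q$ and an event $A$, $P(A)\log(1/Q(A))\le \mathrm{KL}(P\|Q)+\log2$.

### 4.1 Proof of Theorem 1

Condition on $x=x^k$, drop the index $k$, and consider a group of size $d$. As a function of the coordinates in that group, put

$$\varphi(\xi)=g(x+\Delta\xi)-g(x)-\Delta\langle\nabla g(x),\xi\rangle .$$

Apart from noise, the error of the group's slope is $(r\Delta)^{-1}\sum_i\varphi(\xi_i)\xi_i$. The design columns are orthogonal to each other and to constants, and each row is uniform on $\{-1,1\}^d$. By Bessel's inequality, this error has mean square at most $\operatorname{Var}\varphi(\xi)/\Delta^2$.

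At a vertex of the cube, $\|\nabla\varphi\|\le L\Delta^2\sqrt d$. Since $D_j\varphi$ is the average of $\partial_j\varphi$ along an edge, $|D_j\varphi-\partial_j\varphi|\le L\Delta^2$. So (F2) gives $\operatorname{Var}\varphi\le4L^2\Delta^4d$.

The noise adds at most $d\sigma^2/(rn\Delta^2)\le\sigma^2/(n\Delta^2)$. There are at most $2p/b$ groups, so (2) gives

$$E\|\widehat{\nabla g}-\nabla g(x)\|^2\le4L^2\Delta^2p+\frac{2p\sigma^2}{bn\Delta^2}\le\beta^2 .$$

Smoothness gives

$$2L\big(g(x^{k+1})-g(x^k)\big)\le-\|\nabla g(x^k)\|^2+\|\widehat{\nabla g}^{\,k}-\nabla g(x^k)\|^2. \tag{3}$$

Hence $\sum_{k<j}E\|\nabla g(x^k)\|^2\le2LF+\sum_{k<j}\beta_k^2$ for every $j$. In case (a), the squared gradients are therefore summable w.p.1.

For (b), take $\beta_k^2=\varepsilon^2/8$ and report a uniformly chosen one of the first $\lceil16T\rceil$ iterates. Its expected squared gradient is at most $\varepsilon^2/4$. Markov's inequality and (2) give the claim.

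For (c), take $\beta_k^2=(LF/6)(3/4)^k$. Assumption 3 implies $\|\nabla g\|^2\ge(2L/3)(g-\inf g)$. Induction in (3) gives $E(g(x^k)-\inf g)\le F(3/4)^k$. Report $x^k$ at the first $k$ with $2LF(3/4)^k\le\varepsilon^2/4$, and apply (F1) and Markov's inequality. There are $O(\log T)$ iterations, and their values of $\beta_k^{-4}$ sum to $O(\varepsilon^{-4})$. ∎

### 4.2 A Function Aliased with the Catalog

Fix a catalog with $|D|\le m$ and a number $\eta\in(0,1/4]$. Set

$$a=\frac{32}{p}\log\frac{46m}{\eta p}.$$

Then $1/p\le a\le C_\eta b/p$, where $C_\eta$ depends only on $\eta$. For $S\subseteq D$, including $S=\emptyset$, let $P_S$ be the orthogonal projection onto the span of $S$. Define

$$q(x)=\min_{S\subseteq D}\{\|x-P_Sx\|^2+a|S|\},\qquad \Gamma(x)=\|x\|^2-q(x)=\max_{S\subseteq D}\{\|P_Sx\|^2-a|S|\}.$$

The function $\Gamma$ is convex and nonnegative. The function $q$ is the penalized residual used in subset selection. Part (b) below is the familiar fact that such a penalty prevents the fitting of noise (compare Birgé and Massart 2001).

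**Lemma 1.**

(a) The function $\sqrt q$ is even, subadditive, and at most $\|x\|$. For $t\ge1$, $q(tx)\ge q(x)$. For $u\in D$ and $h\in\mathbb R$, $|q(x+hu)-q(x)|\le a$.

(b) If $Ee^{\langle W,y\rangle}\le e^{4\|y\|^2/p}$ for all $y$, then $P(\Gamma(W)\ge2\eta)\le e^{-\eta p/32}$.

(c) If $W$ is as in (F3), then $P(q(x-tW)\le1/8)\le2e^{-\eta p/64}$ for all $x$ and all $t\ge1$.

*Proof.* (a) For subadditivity, take the union of the two minimizing sets and apply the triangle inequality in $\mathbb R^2$. For the last claim, add $u$ to a minimizing set. The other claims are immediate.

(b) With $Y$ an independent standard normal vector,

$$Ee^{p\|P_SW\|^2/32}=Ee^{(\sqrt p/4)\langle W,P_SY\rangle}\le Ee^{\|P_SY\|^2/4}\le2^{|S|/2}.$$

Summing over $S$ gives $Ee^{p\Gamma(W)/32}\le(1+\sqrt2e^{-ap/32})^m\le e^{\eta p/32}$. Apply Markov's inequality.

(c) Let $W'$ be an independent copy of $W$. If the event holds for both, then (a) gives $q(W-W')\le1/2$. Thus either $\|W-W'\|^2\le1$ or $\Gamma(W-W')\ge1/2$. By (F3) and (b), the square of the required probability is at most $e^{-p/16}+e^{-\eta p/32}$. ∎

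We smooth $q$ by the sup-convolution of Lasry and Lions (1986). This operation preserves the bound along lines.

**Lemma 2.** There is a function $\Phi$ with the following properties, where $C$ does not depend on $\eta$ or $D$.

(a) $\min\{q/2,4\}\le\Phi\le\min\{q,5\}$.

(b) $\nabla\Phi$ is bounded by $C$ and is $C$-Lipschitz.

(c) $|\Phi(x+hu)-\Phi(x)|\le a/2$ for all $x$, all $h$, and all $u\in D$.

(d) Let $\tilde\Phi(x)=E\Phi(x+Z)$. For each $\mu\in[-1,1]$,

$$P\big(\|\nabla\tilde\Phi(\mu\theta)-2\mu\theta\|>4\sqrt\eta\big)\le C\eta^{-1/2}e^{-\eta p/64}.$$

*Proof.* Put $\Psi(x)=\frac12\sup_y\{q(y)-2\|x-y\|^2\}$. Taking $y=x$ gives $\Psi\ge q/2$. Lemma 1(a) gives $q(y)\le2q(x)+2\|x-y\|^2$, so $\Psi\le q$. Translating $y$ by $hu$ shows that $\Psi$ satisfies (c).

Completing the square gives

$$\Psi(x)=\|x\|^2-\Gamma_1(x),\qquad\Gamma_1(x)=\tfrac12\min_y\{\Gamma(y)+\|y-2x\|^2\}.$$

Here $\Gamma_1$ is the Moreau envelope of $\Gamma/2$, evaluated at $2x$. It is convex with 4-Lipschitz gradient, and $0\le\Gamma_1(x)\le\Gamma(2x)/2$. So $\nabla\Psi$ is 2-Lipschitz, and (F1) gives

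$$\|\nabla\Psi\|^2\le4\Psi,\qquad\|\nabla\Psi(x)-2x\|^2\le4\Gamma(2x). \tag{4}$$

Fix a smooth concave nondecreasing function $\tau$ with $\tau(t)=t$ for $t\le4$ and $\tau(t)=5$ for $t\ge6$. Set $\Phi=\tau\circ\Psi$. Properties (a) and (c) follow at once. Property (b) follows from the chain rule and the first bound in (4).

For (d), let $W=\mu\theta+Z$. Let $A$ be the event that $\|W\|\ge2$ or $\Gamma(2W)\ge2\eta$. By (F3) and Lemma 1(b), $P(A)\le2e^{-\eta p/32}$. Outside $A$ we have $\nabla\Phi(W)=\nabla\Psi(W)$, so (4) gives $\|\nabla\Phi(W)-2W\|\le3\sqrt\eta$. By the Cauchy–Schwarz inequality,

$$E\big(\|\nabla\Phi(W)-2W\|\mathbf 1_A\big)\le Ce^{-\eta p/64}.$$

Since $\nabla\tilde\Phi(\mu\theta)-2\mu\theta=E(\nabla\Phi(W)-2W\mid\theta)$, Markov's inequality finishes the proof. ∎

### 4.3 The Information in a Run

Let $f(x,\theta)$ be continuous. Suppose that $|f|\le C_0$, that $\nabla_\theta f(x,\cdot)$ is $C_0$-Lipschitz, and that

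$$|f(x+hu,\theta)-f(x,\theta)|\le C_0a\qquad(u\in D,\ h\in\mathbb R).$$

Let $\tilde f(x,\theta)=E_Zf(x,\theta+Z)$.

**Lemma 3.** Suppose that responses are normal with mean $g_0(x)+\kappa\tilde f(x,\theta)$ and variance $s^2$, where $g_0$ and $\kappa>0$ are fixed. A method as in Definition 1 observes at most $n$ responses, opens at most $K_0$ unblocked centers, and lists at most $n'$ points. It may start from a fixed history, provided that $f(x,\cdot)\equiv0$ at every center $x$ in that history.

There is $c_0>0$, depending only on $C_0$ and $\eta$, with the following property. If

$$p\ge1/c_0,\qquad \log n'\le c_0p,\qquad K_0\le \frac{c_0p}{\log p},\qquad n\le \frac{c_0p^3s^2}{\kappa^2b},$$

then, with probability at least $15/16$, no listed point is within distance $1/3$ of $\theta$.

*Proof.* Rescaling the responses, we may take $\kappa=1$. For a run at $x+hu$ with center $x$, put

$$\varphi(\theta)=f(x+hu,\theta)-f(x,\theta),\qquad \tilde\varphi(\theta)=E_Z\varphi(\theta+Z).$$

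Applying (F1) to $\varphi+C_0a$ gives $\|\nabla\varphi\|^2\le8C_0^2a$. Hence, by (F2),

$$E_Z\big(\varphi(\theta+Z)-\tilde\varphi(\theta)\big)^2\le8C_0^2a/p\quad\text{for all }\theta,x,h,u. \tag{5}$$

Give each center $x$ a label $\ell_x$. At a new unblocked center, $\ell_x$ is $\tilde f(x,\theta)$ rounded to the nearest multiple of $1/p$. Such labels lie in a fixed set of at most $2C_0p+3$ values. At all other centers, $\ell_x=0$.

At each new blocked center $x$, subtract $\tilde f(x,\theta)$ from every response. By Definition 1, this changes no decision. Every response now has conditional mean

$$g_0(x+hu)+\ell_x+\tilde\varphi(\theta)+r_x,\qquad|r_x|\le1/p,$$

where $r_x$ is the rounding error. Let $P$ be the joint law of $\theta$, an independent $Z$, the seed, the labels, and these responses.

Define a second law $Q$ with the same distribution of $\theta$, $Z$ and the seed, and with the same decision rules. Under $Q$, each new unblocked center receives an independent uniform label. Each response is normal with variance $s^2$ and mean $g_0(x+hu)+\ell_x+\varphi(\theta+Z)$.

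Under $P$, the vector $Z$ is independent of $\theta$ and the entire history together. So (5) applies to each adaptively chosen run, and the chain rule for relative entropy gives

$$\mathrm{KL}(P\|Q)\le K_0\log(2C_0p+3)+\frac{n}{2s^2}\Big(\frac{8C_0^2a}{p}+\frac1{p^2}\Big). \tag{6}$$

Under $Q$, the list is conditionally independent of $\theta$ given $\theta+Z$. The conditional law of $\theta$ is normal with covariance $I/(2p)$. Among balls of radius $1/3$, the one centered at its mean has the largest probability, and by (F3) this is at most $e^{-p/16}$.

So the event $A$ that some listed point is within $1/3$ of $\theta$ has $Q(A)\le n'e^{-p/16}\le e^{-p/32}$. By (F4), $P(A)\le32(\mathrm{KL}(P\|Q)+\log2)/p$. Since $a\le C_\eta b/p$, (6) makes this at most $1/16$ when $c_0$ is small. ∎

### 4.4 Proof of Theorem 3

Take $\eta=1/1600$. By Lemma 2, there is an absolute constant $\kappa_0\in(0,1/4]$ such that, for $0<\kappa\le\kappa_0$, the function

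$$g_\theta(x)=\tfrac12\|x\|^2+\kappa\tilde\Phi(x-\theta)$$

has Hessian between $I/2$ and $3I/2$. It is infinitely differentiable, and $g_\theta(0)-\inf g_\theta\le5\kappa$.

Let $t=2\kappa/(1+2\kappa)\ge4\kappa/3$ and $\mu=t-1$. Then

$$\nabla g_\theta(t\theta)=\kappa\big(\nabla\tilde\Phi(\mu\theta)-2\mu\theta\big).$$

For large $p$, Lemma 2(d) shows that this has norm at most $\kappa/10$ with probability at least $15/16$. On that event, strong convexity shows that any $\hat x$ with $\|\nabla g_\theta(\hat x)\|\le\kappa/10$ has $\|\hat x-t\theta\|\le2\kappa/5$. Thus $\|\hat x/t-\theta\|<1/3$.

Present the method with normal noise of variance $\sigma^2$ and the objective

$$g(x)=\Lambda\lambda^2g_\theta(x/\lambda),\qquad\Lambda=2L/3,\qquad\kappa=10\varepsilon/(\Lambda\lambda).$$

Assumptions 2 and 3 hold if $\kappa\le\kappa_0$ and $50\varepsilon\lambda\le F$. In the units of $g_\theta$, the required accuracy is $\kappa/10$, and the noise has $s/\kappa=\sigma/(10\varepsilon\lambda)$.

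A method that solves the class therefore locates $\theta$ within $1/3$ with probability at least $11/16$. Lemma 3, with $f(x,\theta)=\Phi(x-\theta)$ and $n'=1$, forces

$$N\ge\frac{c\,p^3\sigma^2}{b\,\varepsilon^2\lambda^2}. \tag{7}$$

For (a), take $\lambda=15\varepsilon/(\kappa_0L)$, so that $\kappa=\kappa_0$. The condition $50\varepsilon\lambda\le F$ holds when $T\ge C$.

For (b), place two derivatives on $\Phi$ and the remaining $\alpha-2$ on the normal density. This bounds the $\alpha$th directional derivatives of $\tilde\Phi$ by $C_\alpha p^{(\alpha-2)/2}$. Those of $g$ are then at most $10C_\alpha\varepsilon\lambda^{1-\alpha}p^{(\alpha-2)/2}$. Choose

$$\lambda=\big(10C_\alpha\varepsilon p^{(\alpha-2)/2}/M\big)^{1/(\alpha-1)}.$$

Both $\kappa$ and $\varepsilon\lambda$ tend to zero with $\varepsilon$, and (7) gives the claim. ∎

### 4.5 Proof of Theorem 2

We link $J$ copies of the preceding problem, with $J$ of order $T$. Random orthonormal directions and a radial cutoff keep the later copies hidden, as in Carmon et al. (2020). In our construction, the method must locate $\theta_j$ before it can see the direction that leads to the next copy.

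**Construction.** Let $1\le J\le p/2$. Let $v_1,\dots,v_J$ be a uniformly random orthonormal frame, and let $\Pi$ be the projection onto its span. Independently, let $\theta_1,\dots,\theta_J$ be independent copies of $\theta$.

We choose a large absolute constant $C_1$, then a small absolute constant $\gamma$, and then $\kappa$ small relative to $\gamma$. Until the end of Lemma 4, constants written $C$ or $O(\cdot)$ do not depend on these choices. Set

$$\eta=\kappa^2,\quad\delta=\kappa^2/\sqrt J,\quad R=C_1\sqrt J,\quad c_j=\sum_{i<j}v_i,\quad t_j=c_j+2\kappa\theta_j .$$

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Define the following.

- $B(x)=\|x\|^2/2$ for $\|x\|\le R$, and $B(x)=R\|x\|-R^2/2$ otherwise.
- $\rho(x)=x\,\zeta(\|x\|/(8R))$ and $z_j=z_j(x)=\langle v_j,\rho(x)\rangle$.
- $U(0)=0$ and $U'(z)=\min\{1,2(z-\delta)_+\}$.
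- $f(y,\theta)=\zeta(16\Phi(y))\,\Phi(y-\theta)$, so that $\tilde f(y,\theta)=\zeta(16\Phi(y))\,\tilde\Phi(y-\theta)$.

By Lemma 2, $f$ satisfies the conditions of Section 4.3 with an absolute constant $C_0$. It vanishes when $q(y)\ge1/32$. The objective is

$$
\begin{aligned}
g(x)={}&B(x)-\sum_{j\le J}U(z_j)-\gamma\sum_{j<J}z_j\,\zeta(z_j)\,\zeta(z_{j+1}-1)\\
&+\kappa\sum_{j\le J}\tilde f(x-c_j,\theta_j)-\gamma\kappa\sum_{j\le J}\langle v_j,x-t_j\rangle\,\zeta(\|x-t_j\|/\kappa).
\end{aligned}\tag{8}
$$

Let $\mathcal G$ be the event that, for all $j$ and all $i\ne j$,

$$\|\theta_j\|\le2,\quad\|\Pi\theta_j\|\le\kappa,\quad\|\nabla\tilde\Phi(-\theta_j)+2\theta_j\|\le4\kappa,\quad q(c_i-c_j)>1/8 .$$

Note that $E\|\Pi\theta_j\|^2=J/p$. By Markov's inequality, (F3), Lemma 1(c) and Lemma 2(d), we have $P(\mathcal G)\ge15/16$ once $p/J^2$ exceeds a constant depending on $\kappa$.

Put $\Omega_j=\{x:q(x-c_j)\le1/32\}$. On $\mathcal G$ these closed sets are disjoint, by subadditivity of $\sqrt q$. Since $\|t_j-c_j\|\le4\kappa$, the set $\Omega_j$ contains the ball of radius $\kappa/4$ about $t_j$. It therefore contains the supports of the $j$th terms in the second line of (8).

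**Lemma 4.** On $\mathcal G$, the gradient of $g$ is bounded and $C$-Lipschitz, and $g(0)-\inf g\le CJ$. Moreover, $\|\nabla g(x)\|\le\kappa^2$ implies $z_J(x)>\delta$.

*Proof.* Because the sets $\Omega_j$ are disjoint, the second line of (8) is bounded by $C$. Its gradient has norm at most $C\kappa$ and is $C$-Lipschitz.

As functions of $z\in\mathbb R^J$, the two sums in the first line have gradients of norm at most $C\sqrt J$. Their Hessians exist almost everywhere and are tridiagonal with bounded entries. The first two derivatives of $\rho$ have norms at most $C$ and $C/R$. This proves the claims about $\nabla g$.

The bound on $g(0)-\inf g$ follows from $\sum_jU(z_j)\le\sqrt J\|x\|$ and $B(x)-\sqrt J\|x\|\ge-J/2$, since each term of the second sum is bounded.

Now suppose that $\|\nabla g(x)\|\le\kappa^2$. For $\|x\|\ge R$ we have $\|\nabla g\|\ge R-C\sqrt J>1$, by the choice of $C_1$. So $\|x\|<R$ and $z_j=\langle v_j,x\rangle$.

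Write $\psi(z)=z-U'(z)$. It equals $z$ up to $\delta$, then $2\delta-z$ up to $1/2+\delta$, and then $z-1$. Let $\iota_j=0$ if $z_j<1/2+\delta$, and let $\iota_j=1$ otherwise. Then

$$|z_j-\iota_j|\le|\psi(z_j)|+2\delta,\qquad\text{and}\qquad \psi(z_j)\le\delta\ \text{ when }\iota_j=0. \tag{9}$$

The gradient of $B-\sum_jU(z_j)$ is

$$V=(I-\Pi)x+\sum_j\psi(z_j)v_j .$$

The $v_j$ component of $\nabla g$ shows that $|\psi(z_j)|\le C(\gamma+\kappa)$. Hence $|z_j-\iota_j|<1/8$ for every $j$.

Near $x$, the third term of (8) therefore equals $-\gamma\sum z_j$, summed over those $j$ with $\iota_j=0$ and $\iota_{j+1}=1$. For such a $j$ we would have

$$\langle\nabla g(x),v_j\rangle\le\delta-\gamma+C\kappa<-\kappa^2 .$$

So there is no such $j$. The third term vanishes near $x$, and the sequence $(\iota_j)$ is nonincreasing.

Suppose, for a contradiction, that $z_J\le\delta$. Let $k$ be the first index with $\iota_k=0$, so that $\sum_j\iota_jv_j=c_k$. Put $y=x-c_k$. By (9),

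$$(I-\Pi)y=(I-\Pi)V,\qquad\|\Pi y\|\le\|\Pi V\|+2\kappa^2. \tag{10}$$

Since $\|V\|\le C\kappa$, we get $\|y\|\le C\kappa$. Thus $x\in\Omega_k$, and $\zeta(16\Phi)=1$ near $y$. The definition of $\mathcal G$ then gives

$$\nabla_y\tilde f(y,\theta_k)=\nabla\tilde\Phi(y-\theta_k)=-2\theta_k+O(\kappa).$$

The last term of (8) has gradient $O(\gamma\kappa)$, so $V=2\kappa\theta_k+O(\kappa^2+\gamma\kappa)$. Combining this with (10) and $\|\Pi\theta_k\|\le\kappa$ gives

$$\|x-t_k\|\le C(\kappa^2+\gamma\kappa)<\kappa/8 .$$

The last term of (8) therefore has gradient exactly $-\gamma\kappa v_k$. Using (9) and $|\langle\theta_k,v_k\rangle|\le\kappa$, we obtain

$$\langle\nabla g(x),v_k\rangle\le\delta+C\kappa^2-\gamma\kappa<-\kappa^2,$$

a contradiction. ∎

**Scaling.** From now on $C_1,\gamma,\kappa$ are fixed. Let $C_2$ be the constant in Lemma 4, and put

$$\Lambda=L/C_2,\qquad\lambda=\varepsilon/(\Lambda\kappa^2),\qquad J=\lfloor\kappa^4T/C_2^2\rfloor .$$

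On $\mathcal G$, the function $\Lambda\lambda^2g(x/\lambda)$ satisfies Assumption 2. Give it normal noise of variance $\sigma^2$. In the units of (8), the required accuracy is $\kappa^2$, and the noise has standard deviation $s=\kappa^4\nu/C_2$.

Suppose that $N\le cTp^3\nu^2/b$ and $K\le cTp/\log p$, with $c$ small. We show that the method does not solve the class.

**An auxiliary experiment.** Let $g_k$ be the part of (8) consisting of:

- $B$ and the terms of the first line that involve only $z_1,\dots,z_{k-1}$;
- the $\tilde f$ terms with $j\le k$;
- the terms of the last sum with $j<k$.

This function depends only on $v_1,\dots,v_{k-1}$ and $\theta_1,\dots,\theta_k$. It depends on $\theta_k$ only through $\kappa\tilde f(x-c_k,\theta_k)$.

The auxiliary experiment starts in stage 1. If a run point selected in stage $k$ is within $\kappa/4$ of $t_k$, the stage advances to $k+1$ before the run is answered. Runs are answered using $g_k$ for the current stage $k$, with the same seed and errors as in the real experiment. The experiment halts if it reaches stage $J+1$.

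Call $x$ *$k$-safe* if $z_j(x)\le\delta$ for all $j\ge k$ and $x\notin\Omega_j$ for all $j>k$. On $\mathcal G$, a $k$-safe point has $g(x)=g_k(x)$ if $\|x-t_k\|>\kappa/4$. When $k<J$, every $k$-safe point has $g(x)=g_{k+1}(x)$.

Let $\mathcal S$ be the event that every center, run point and output in the auxiliary experiment is safe for the stage in which it is selected. On $\mathcal G\cap\mathcal S$, the two experiments agree until the auxiliary one halts. If it never halts, the output has $z_J\le\delta$, and the method fails by Lemma 4.

**Safety is likely.** There are at most $2N+1$ selections. Consider one of them. The event that it occurs in stage $k$, and the point selected on that event, are determined by $v_1,\dots,v_{k-1}$, the $\theta_j$, the seed and the errors.

Given these variables, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. So is each $(c_j-c_k)/\sqrt{j-k}$ with $j>k$. Since $\|\rho\|\le2R$, (F3) and Lemma 1(c) give

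$$P(\mathcal S^c)\le(2N+1)J\Big(e^{-p\delta^2/(16R^2)}+2e^{-\eta p/64}\Big).$$

Here $\delta^2/R^2=\kappa^4/(C_1^2J^2)$, $J\le p$, and $N\le p^4\nu^2$. The dimension condition of Theorem 2 therefore gives $P(\mathcal S^c)\le1/16$.

**Halting is unlikely.** Call stage $k$ *quick* if all of the following hold.

- It is entered with all earlier centers outside $\Omega_k$.
- It is completed after at most $4N/J$ responses from $g_k$.
- At most $4K/J$ unblocked centers are opened during it.

Condition on entry to stage $k$, on the history up to entry, and on $v_1,\dots,v_{k-1},\theta_1,\dots,\theta_{k-1}$. The vector $\theta_k$ is still $N(0,I/p)$. If all earlier centers lie outside $\Omega_k$, then $f(x-c_k,\cdot)\equiv0$ at each of them.

Let the method continue on $g_k$ until it would exceed either of the two limits. For each run point $X$ that it selects, list $(X-c_k)/(2\kappa)$. If the stage is quick, one of these at most $N$ points is within $1/8$ of $\theta_k$. Since $J$ is of order $T$ and $s$ is of order $\nu$, the hypotheses of Lemma 3 hold for small $c$. Each stage is therefore quick with probability at most $1/16$.

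Suppose that $\mathcal S$ holds and the experiment halts. Then every stage satisfies the first condition, and each of the other two fails in at most $J/4$ stages. So at least $J/2$ stages are quick. By Markov's inequality, this has probability at most $1/8$.

The probability that $\mathcal G$ holds and the method succeeds is thus at most $1/16+1/8$. A method that solves the class would make it at least $(15/16)(3/4)$. This proves Theorem 2. ∎

**Remark.** Theorem 2 remains true for infinitely differentiable objectives with bounded gradient and Hessian, which satisfy Assumption 2 of Chang and Wan (2009). Carry out the construction for $2\varepsilon$ and $F/2$, and convolve with a smooth probability density of small support. As the support shrinks, values and gradients converge uniformly, so the law of the $N$ normal responses converges in total variation.

## 5 CONCLUDING REMARKS

Under the conditions of Theorems 2 and 3(a), and for $\nu\ge1$, the best worst-case efficiency attainable with $m$ design directions is proportional to $\log(m/p)$. Orthogonality, rotatability or higher resolution cannot improve this order. The remedy is to keep the Resolution III design and redraw the signs of its columns at each iteration. This adds no design points and preserves orthogonality. Chang and Wan (2009) argued that higher-order terms can be treated as part of the noise. With random signs, those terms affect the slope only through their variance over the full factorial. With a fixed design, they can conceal the slope wherever the design is placed.

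The constants in the lower bounds are not useful at $p=6$ or $15$, so the results do not conflict with the experiments on STRONG-X. The dimension at which random signs begin to pay is a question for numerical work. It also remains open whether Theorem 2 holds without its dimension condition, and whether the factor $\log p$ can be removed from the limit on $K$.
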